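\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{natbib}
\setcitestyle{round}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\dw}{\,d\bar\omega}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\ave}{ave}

\begin{document}

\title{\bf Shifted Samples Protect Permutation Tests of Mutual Independence from Serial Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To save computing time, Jin and Matteson simplified their measures of mutual dependence by comparing the sample with a cyclically shifted copy of itself. We show that this shortcut also protects the ordinary permutation test from serial dependence. For functions of positive reversible Markov chains, a class that includes long-memory series, the simplified asymmetric test is asymptotically valid for any number of components. The simplified complete test is valid if and only if there are at most three. Only a first moment is assumed, and no mixing rate, block length or studentization is involved. We then replace the shift by an arbitrary fixed linear filter. The filter with frequency response $|\sin\omega|^{1/2}$ gives a valid test for all ergodic aperiodic reversible chains. On i.i.d.\ data its Pitman efficiency relative to distance covariance is $8\Gamma(3/4)^2/\Gamma(1/4)^2 \approx 0.914$, against $1/2$ for the shift, and it is the unique most efficient valid filter.
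\end{abstract}

{\bf Key words:}\quad {\small distance covariance; long memory; mutual independence; nonsense correlation; permutation tests; reversible Markov chains}

\section{Introduction}\label{intro}

Let $X^k = (X_1^k, \dots, X_d^k)$, $k \in \mathbb{Z}$, be a strictly stationary process whose $d$ components are random vectors, and let $\mathbf{X} = \{X^1, \dots, X^n\}$ be observed. We consider testing
\[
H_0: \textrm{the series } (X_1^k)_k, \dots, (X_d^k)_k \textrm{ are mutually independent}
\]
by the ordinary permutation test, which shuffles each series separately. This calibration is designed for i.i.d.\ observations. Since \citet{yule} and \citet{bartlett}, such calibrations have been known to report dependence between unrelated series when the series are persistent.

\citet{jm} extended the distance covariance of \citet{srb} to $d$ components. Their complete statistic is expensive, so they also replaced the product of the empirical marginals by a single cyclically shifted copy of the sample, accepting a loss of power. Their theory concerns i.i.d.\ data, and their application treats three annual financial series as such. The simplified statistics, unlike the original ones, depend on the time order of the observations. We ask what they do when that order carries serial dependence, and find that they repair the test. Earlier work on serial dependence falls into three groups.

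For linear dependence: differencing to remove spurious correlation goes back at least to \citet{student}. \citet{bartlett} computed the variance of the correlation between independent series, and \citet{haugh} correlated the residuals of fitted models.

For general dependence with a modified calibration: \citet{davis} derived limit laws for distance covariance under mixing rates, \citet{cg} calibrated a kernel statistic by random rotations, and \citet{bdk} justified a block bootstrap. \citet{gs} avoid resampling by splitting the sample. Under sufficiently long memory, \citet{bd} showed that distance covariance has a different rate and a non-central limit, and used subsampling. The test of \citet{harris} ranks a statistic among its time shifts. It needs only stationarity and is valid in finite samples, after a truncation window is chosen and the $p$-value is roughly doubled. In these papers shifts or blocks supply the critical value, whereas here the shift is part of the statistic.

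For the ordinary permutation calibration: \citet{rt} obtained asymptotically valid tests of autocorrelation by studentizing with a long-run variance estimate. Without such a correction, \citet{zx} proved that the distance covariance test rejects with probability tending to one on independent random walks. We know of no earlier result showing that an unstudentized omnibus statistic yields a valid ordinary permutation test over a nonparametric class in which all the series are persistent.

We prove such results for the simplified statistics, determine which shifts have the property, and find the most efficient statistic of this kind. Throughout, the statistics keep their i.i.d.\ rate and Gaussian quadratic limits, however slowly the correlations decay.

Section \ref{measures} defines the statistics, and section \ref{null} gives their null limits. Section \ref{simple} treats the simplified tests, and section \ref{filter} finds the optimal filter. Examples are in section \ref{ex}, conclusions in section \ref{con}, and proofs in the appendix.

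We use the following notation. The component $X_j^0$ has law $F_j$ and characteristic function $\phi_j$, and $F = F_1 \otimes \dots \otimes F_d$. We always assume that $\E|X^0| < \infty$ and that at least two components are not constant. Write $X_{c^+} = (X_{c+1}, \dots, X_d)$, and likewise $t_{c^+}$. For $\bk \in \mathbb{Z}^d$ let $X^{\bk} = (X_1^{k_1}, \dots, X_d^{k_d})$; in particular, $X^{k + \ell s}$ has components $X_j^{k + \ell s_j}$. Time indices inside a statistic are read modulo $n$. Integrals against $d\bar\omega = d\omega/(2\pi)$ are over $[-\pi, \pi]$, and $C$ is a constant free of $n$ that may change between lines.

\section{Shifted and Filtered Measures of Mutual Dependence}\label{measures}

On $\mathbb{R}^q$ let $w_1(t) = (K_q|t|^{q+1})^{-1}$, where $K_q$ is the constant for which
\begin{equation}\label{sr}
\int (1 - \cos\langle t, x\rangle)\, w_1(t)\,dt = |x|
\end{equation}
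\citep[Lemma 1]{srb}. For two blocks of variables let $w_0(t, t') = w_1(t)w_1(t')$. We write $\|\cdot\|_w$ for the norm of $\mathcal{L}_2(w)$.

\begin{definition}
For a vector $s$ of $d$ distinct integers, the shifted complete measure is
\[
\cQ_n^s = \Big\| \frac1n \sum_{k=1}^n \big(e^{i\langle t, X^k\rangle} - e^{i\langle t, X^{k+s}\rangle}\big) \Big\|_{w_1}^2 .
\]
\end{definition}

The simplified complete measure $\cQ_n^\star$ of \citet{jm} is the case $s = (0, 1, \dots, d-1)$. Their asymmetric measures belong to a second family.

\begin{definition}
A \emph{filter} is a Riemann integrable $2\pi$-periodic function $\psi$ with $\psi(-\omega) = \overline{\psi(\omega)}$, $\psi(0) = 0$ and $\int|\psi|^2\dw > 0$. Its weights are $\psi_{n,\ell} = n^{-1}\sum_{m=1}^n \psi(\omega_m)e^{-i\ell\omega_m}$, where $\omega_m = 2\pi m/n$. Put
\[
\xi_c(t_c, t_{c^+}) = \frac1n \sum_{k, \ell = 1}^n \psi_{n,\ell}\, e^{i\langle t_c, X_c^k\rangle + i\langle t_{c^+}, X_{c^+}^{k+\ell}\rangle}.
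\]
The filtered asymmetric measures are $\cR_n^\psi = \sum_{c=1}^{d-1}\|\xi_c\|_{w_0}^2$ and $\cJ_n^\psi = \sum_{c=1}^{d-1}\|\xi_c\|_{w_1}^2$.
\end{definition}

The weights are real and sum to zero. We write $\psi_\ell$ for the ordinary Fourier coefficients of $\psi$. Three filters matter below:
\[
\psi^1(\omega) = 1\{\omega \notin 2\pi\mathbb{Z}\}, \qquad \psi^\star(\omega) = 1 - e^{i\omega}, \qquad \psi^\circ(\omega) = |\sin\omega|^{1/2}.
\]
The first gives the measures $\cR_n, \cJ_n$ of \citet{jm}, and $\cR_n$ is the squared distance covariance when $d = 2$. The second gives their simplified asymmetric measure $\cJ_n^\star = \cJ_n^{\psi^\star}$.

Let $\Psi$ be the circulant matrix with entries $\Psi_{k\ell} = \psi_{n,\ell-k}$, and let $\mathbf{A}_c, \mathbf{A}_{c^+}$ be the Euclidean distance matrices of the two blocks. Since the rows and columns of $\Psi$ sum to zero, (\ref{sr}) gives
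\[
\cR_n^\psi = \frac{1}{n^2}\sum_{c=1}^{d-1} \tr(\mathbf{A}_c \Psi \mathbf{A}_{c^+}\Psi^T).
\]
The fast Fourier transform evaluates this in time $O(n^2\log n)$.

Let $\cT_n$ be any of these measures. Let $\mathbf{X}^\sigma$ be the sample after the $d$ series are reordered by independent uniform permutations $\sigma_1, \dots, \sigma_d$, and put $p_n = \Pr\{\cT_n(\mathbf{X}^\sigma) \geq \cT_n(\mathbf{X}) \mid \mathbf{X}\}$.

\begin{definition}
The test is \emph{valid} for a class of series if $\limsup_n \Pr(p_n \leq \alpha) \leq \alpha$ for every $\alpha \in (0,1)$, whenever $H_0$ holds and all $d$ series belong to the class.
\end{definition}

The usual $p$-value from $B$ random permutations is distributed as $\{1 + \mathrm{Bin}(B, p_n)\}/(B+1)$ given the data, so it inherits this property.

\section{Asymptotic Distributions under Serial Dependence}\label{null}

\begin{definition}\label{rev}
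Suppose that $X_j^k$ is a fixed measurable function of $Z_j^k$, where $Z_j$ is a stationary Markov chain on a standard Borel space. Let $L_j$ be the space of real, centered, square integrable functions of the state, and let $P_j$ be the transition operator on $L_j$. The series is \emph{reversible} if $P_j$ is self-adjoint and has neither $1$ nor $-1$ as an eigenvalue. A reversible series is \emph{positive} if $P_j$ is positive semidefinite, and it \emph{has a gap} if $\|P_j\| < 1$.
\end{definition}

The eigenvalue condition says only that the chain is ergodic and aperiodic. The chain is not observed, so the series need not be Markov; see Example \ref{class}. Under $H_0$ we take the chains to be independent. For $S \subseteq \{1, \dots, d\}$ the operators $P_j$, $j \in S$, then commute on $L_S = \bigotimes_{j \in S}L_j$, and the spectral theorem defines $v(P)$ for a function $v$ on $(-1,1)^S$.

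The measures have a common form. For $|S| \geq 2$ put
\[
h_S(x)(t) = \prod_{j \in S}\big\{e^{i\langle t_j, x_j\rangle} - \phi_j(t_j)\big\} \prod_{j \notin S}\phi_j(t_j), \qquad
T_{n,S}f = \frac{1}{\sqrt n}\sum_{k,\ell=1}^n \psi_{n,\ell}\, f(X^{k+\ell s}).
\]
For $\cQ_n^s$, take $\psi = \psi^\star$ and view $h_S(x)$ as an element of $\cH = \mathcal{L}_2(w_1)$. For a filtered measure, let $\cH$ be the direct sum of its $d-1$ weighted spaces, place $h_S(x)$ in the summand $c = \min S$, omit the factors with $j < c$, and take $s_j = 1\{j > c\}$. We regard $\cH$ as a real Hilbert space. Expanding each exponential around its mean gives, for any data,
\begin{equation}\label{rep}
n\cT_n = \Big\|\sum_{|S| \geq 2} T_{n,S}h_S\Big\|^2 .
\end{equation}
All other terms of the expansion cancel, because their variables share one time index and $\sum_\ell \psi_{n,\ell} = 0$. By (\ref{sr}), for $c = \min S$ and any other $j \in S$,
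\begin{equation}\label{env}
\|h_S(x)\|^2 \leq C(1 + |x_c|)(1 + |x_j|).
\end{equation}
In particular, $\int\|h_S\|^2dF < \infty$.

Serial dependence enters through a version of Bartlett's variance formula. Let
\[
\lambda_a(\omega) = \sum_{m \in \mathbb{Z}} a^{|m|}e^{im\omega} = \frac{1-a^2}{|1 - ae^{i\omega}|^2}, \qquad |a| < 1,
\]
with $0^0 = 1$. For $a \in (-1,1)^S$ define
\begin{align}
v_S(a) &= 2\sum_{m \in \mathbb{Z}}\Big(\prod_{j \in S}a_j^{|m|} - \prod_{j \in S}a_j^{|m+s_j|}\Big) && \textrm{for } \cQ_n^s, \label{vq}\\
v_S(a) &= \int |\psi|^2\lambda_b\lambda_{b'}\dw && \textrm{for } \cR_n^\psi, \cJ_n^\psi, \label{vf}
\end{align}
where $b = a_{\min S}$ and $b'$ is the product of the other $a_j$. The value $v_0 = v_S(0)$ does not depend on $S$. It equals $2$ in (\ref{vq}) and $\int|\psi|^2\dw$ in (\ref{vf}).

\begin{theorem}\label{limit}
Suppose that $H_0$ holds, that the series are reversible, and that one of the following applies.
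\begin{enumerate}
\item[(a)] The measure is $\cQ_n^s$ or has the filter $\psi^\star$, and the series are positive.
\item[(b)] The measure has a filter with $|\psi(\omega)|^2 \leq C|\sin\omega|$.
\item[(c)] The measure has any filter, and each series has a gap.
\end{enumerate}
Then there are centered Gaussian elements $\zeta, \zeta^0$ of $\cH$ with
\[
\E\langle\zeta, e\rangle^2 = \sum_S \langle v_S(P)h_S^e, h_S^e\rangle, \qquad \E\langle\zeta^0, e\rangle^2 = v_0\sum_S\|h_S^e\|^2 \qquad (e \in \cH),
\]
where $h_S^e = \langle h_S, e\rangle \in L_S$. We have $n\cT_n \overset{\mathcal{D}}{\to} \|\zeta\|^2$, and the permutation distribution of $n\cT_n$ converges weakly in probability to the law of $\|\zeta^0\|^2$. If $v_S(P) \leq v_0I$ for every $S$, then $\limsup_n\Pr(p_n \leq \alpha) \leq \alpha$ for every $\alpha$.
\end{theorem}

For $\psi^1$, formula (\ref{vf}) gives $v_S/v_0 = (1+bb')/(1-bb')$. This is the familiar inflation, and it is unbounded. Cases (a) and (b) need no gap because there the ratio stays bounded.

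\section{Validity of the Simplified Tests}\label{simple}

For $\psi^\star$ the ratio is
\begin{equation}\label{one}
\frac{v_S}{v_0} = \frac{(1-b)(1-b')}{1-bb'},
\end{equation}
so positive serial dependence lowers the variance. The complete measure also involves longer lags, and these can raise it. Let $r(s) = \max_j s_j - \min_j s_j$.

\begin{theorem}\label{valid}
\mbox{}
\begin{enumerate}
\item[(i)] The test based on $\cJ_n^\star$ is valid for positive series, for every $d$.
\item[(ii)] The test based on $\cQ_n^s$ is valid for positive series if and only if $r(s) \leq 2$. If $r(s) \geq 3$, then at every level its limiting rejection probability under $H_0$ has supremum $1$ over positive series of arbitrary dimensions.
\item[(iii)] For every $s$, the test that compares $\cQ_n^s(\mathbf{X})/r(s)$ with the permuted values $\cQ_n^s(\mathbf{X}^\sigma)$ is valid for positive series.
\end{enumerate}
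\end{theorem}

Thus the test based on $\cQ_n^\star$ is valid exactly when $d \leq 3$, and no other choice of distinct lags helps when $d \geq 4$. For two components, reversibility can be dropped.

\begin{theorem}\label{lazy}
Let $d = 2$. The test based on $\cQ_n^\star$ is valid for functions of stationary ergodic Markov chains, reversible or not, that satisfy $\|2P_j - I\| \leq 1$.
\end{theorem}

The condition holds for every chain that stays in place with probability at least $1/2$. When $\|P_j\| < 1$, the substitution $f = (I - P_j)g$ shows that it is equivalent to $\sum_{m \geq 1}\E f(Z_j^0)f(Z_j^m) \geq 0$ for all $f \in L_j$. It then says that no function of the chain has an asymptotic effective sample size above $n$.

\section{The Most Efficient Valid Filter}\label{filter}

We measure the cost of a filter by the power it loses when there is no serial dependence. Put
\[
e(\psi) = \Big(\int\psi\dw\Big)^2 \Big/ \int|\psi|^2\dw .
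\]

\begin{theorem}\label{pitman}
Let $X^1, \dots, X^n$ be i.i.d.\ with density $1 + \theta n^{-1/2}u$ with respect to $F$, where $u$ is bounded and $\int u\,dF = 0$. At every level, the limiting power of the test based on $\cR_n^\psi$ equals that of the test based on $\cR_n$ with $\theta$ replaced by $\theta\sqrt{e(\psi)}$. The same holds for $\cJ_n^\psi$ and $\cJ_n$.
\end{theorem}

So $e(\psi)$ is the Pitman efficiency, simultaneously in all directions $u$. For the shift, $e(\psi^\star) = 1/2$. This agrees with Table 2 of \citet{jm}, where $\cJ_n$ has power $0.448$ and $0.751$ at $n = 50, 100$, and $\cJ_n^\star$ has power $0.442$ and $0.749$ at $n = 100, 200$. The next theorem recovers most of the loss and also removes the positivity assumption.

\begin{theorem}\label{opt}
\mbox{}
\begin{enumerate}
\item[(i)] For every $d$, the tests based on $\cR_n^{\psi^\circ}$ and $\cJ_n^{\psi^\circ}$ are valid for all reversible series. Their variance ratio is
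\begin{equation}\label{sinh}
\frac{v_S}{v_0} = \frac{\delta}{\sinh\delta} \leq 1, \qquad \delta = 2\artanh b - 2\artanh b',
\end{equation}
with the value $1$ when $b = b'$.
\item[(ii)] Let $\psi$ be any filter for which the test based on $\cR_n^\psi$ or $\cJ_n^\psi$ is valid for reversible series. Then
\[
e(\psi) \leq e(\psi^\circ) = \frac{8\,\Gamma(3/4)^2}{\Gamma(1/4)^2} = 0.9138\ldots,
\]
with equality only if $\psi$ is almost everywhere a constant multiple of $\psi^\circ$.
\end{enumerate}
\end{theorem}

The proof of (ii) uses only one level $\alpha$ and only pairs of two-state chains. Protection against all reversible series therefore costs no more than protection against these.

It remains to check that filtering does not remove the dependence we want to detect. We do so for series that evolve from their own past under shocks that may be arbitrarily dependent across components.

\begin{theorem}\label{cons}
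Let $X$ be stationary and ergodic, with $X_j^{k+1} = G_j(X_j^k, \varepsilon^{k+1})$ for measurable maps $G_j$, where the $\varepsilon^k$ are i.i.d.\ and $\varepsilon^{k+1}$ is independent of $(X^m)_{m \leq k}$. Suppose that each series is reversible with $Z_j = X_j$. If $X_1^0, \dots, X_d^0$ are not mutually independent, then $p_n \to 0$ in probability for $\cQ_n^\star$, and for $\cR_n^\psi$ and $\cJ_n^\psi$ with $\psi \in \{\psi^\star, \psi^\circ\}$.
\end{theorem}

This includes every i.i.d.\ alternative, in particular those with pairwise independent components.

\section{Illustrative Examples}\label{ex}

\begin{example}[positive series]\label{class}
Equally spaced observations of an ergodic reversible diffusion or jump process are positive, because $P_j$ is the square of a self-adjoint operator. A function of finitely many independent positive series is positive, which covers observation noise and stochastic volatility.

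A stationary Gaussian series with autocorrelations $\int_{[0,1)} a^{|m|}\mu(da)$ is also positive. Take $Z^k$ to be an isonormal process on $\mathcal{L}_2(\mu)$ with $\E Z^0(f)Z^m(g) = \int fg\,a^{|m|}d\mu$. Its transition operator acts on the $q$th Wiener chaos as multiplication by $a_1 \cdots a_q$. The choice $\mu = \mathrm{Beta}(\beta, 1 - 2\beta)$ gives the ARFIMA$(0, \beta, 0)$ series, $0 < \beta < 1/2$. Theorems \ref{valid} and \ref{opt} thus cover the range $\beta > 1/4$, in which the empirical process behind distance covariance has the non-Gaussian limit of \citet{bd}.
\end{example}

\begin{example}[size]\label{size}
Let $X_1, X_2$ be independent symmetric chains on $\{-1, 1\}$ with lag-one autocorrelations $b, b'$. Then $L_{\{1,2\}}$ is one-dimensional. By Theorem \ref{limit}(c), the limiting rejection probability is the probability that $(v_S/v_0)\chi_1^2$ exceeds the upper $\alpha$ quantile of $\chi^2_1$. Table \ref{t1} evaluates this formula. Its last row shows that positivity is needed in Theorem \ref{valid}.
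\end{example}

\begin{table}[!ht]
\begin{center}
\caption{limiting rejection probability under $H_0$ ($\alpha = 0.1$) in Example \ref{size}.}\label{t1}
\medskip
\begin{tabular}{|r|r|c|c|c|}
\hline
$b$ & $b'$ & distance covariance & $\cQ_n^\star = \cJ_n^\star$ & $\cR_n^{\psi^\circ}$ \\ \hline
$0.3$ & $0.3$ & 0.133 & 0.025 & 0.100 \\
$0.6$ & $0.6$ & 0.259 & 0.001 & 0.100 \\
$0.9$ & $0.9$ & 0.594 & 0.000 & 0.100 \\
$0.3$ & $0.6$ & 0.170 & 0.005 & 0.084 \\
$0$ & $0.9$ & 0.100 & 0.000 & 0.003 \\
$-0.6$ & $-0.6$ & 0.259 & 0.411 & 0.100 \\ \hline
\end{tabular}
\end{center}
\end{table}

\begin{example}[power under persistence]\label{power}
Take $b = b' = a$ in Example \ref{size}, and couple the chains through the transition probabilities
\[
\tfrac14\big\{(1 + ax_1x_1')(1 + ax_2x_2') + \theta n^{-1/2}x_1'x_2'\big\}.
\]
Compare the permutation test based on $\cR_n^{\psi^\circ}$ with distance covariance calibrated by its true null distribution. The Pitman efficiency of the former is
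\begin{equation}\label{gain}
\frac{1}{2\pi}\Big(\int_{\mathbb{R}}\frac{dx}{\cosh x\,\sqrt{\cosh x - \tau\sinh x}}\Big)^2, \qquad \tau = \frac{2a}{1+a^2}.
\end{equation}
This increases with $|a|$. It is $0.914$ at $a = 0$, about $1.21$ at $a = 1/2$, and tends to $\pi$ as $|a| \to 1$. In this model, even an exact recalibration of distance covariance is less efficient than the filtered test once the series are moderately persistent.
\end{example}

\section{Conclusion}\label{con}

The cyclic shift in the simplified measures acts as a difference filter on every function of the data at once. This makes the ordinary permutation test asymptotically valid for positive reversible series, for all $d$ with $\cJ_n^\star$ and for $d \leq 3$ with $\cQ_n^\star$. Among fixed filters, validity for all reversible series costs at least $8.6$ percent of the efficiency on i.i.d.\ data, and $|\sin\omega|^{1/2}$ attains the bound.

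The results are asymptotic for each fixed process, and we claim no uniformity over the class. The tests can be very conservative, as Table \ref{t1} shows. The optimality concerns fixed filters, not filters estimated from the data. We have not settled the simplified symmetric measure $\mathcal{I}_n^\star$ of \citet{jm}, in which the same interaction $h_S$ appears in several summands.

\section*{Appendix}

We prove Theorems \ref{limit}--\ref{cons} and then derive (\ref{gain}). For $f \in L_S$, the sum $T_{n,S}f$ is defined with $Z$ in place of $X$. Under $H_0$, all the vectors $Z^{\bk}$ have the same law. When $\psi$ is a trigonometric polynomial, replacing cyclic time indices by true ones alters a bounded number of terms, and so changes $T_{n,S}f$ by at most $Cn^{-1/2}\|f\|$ in $\mathcal{L}_2$. We make this replacement without further comment.

\section*{Theorem \ref{limit}}

\begin{proof}
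\noindent (i) \emph{A uniform bound.} We claim that
\begin{equation}\label{unif}
\E(T_{n,S}f)^2 \leq C\|f\|^2 \qquad \textrm{for all } n \textrm{ and all } f \in L_S .
\end{equation}
By independence and reversibility, for $f \in L_S$ and $g \in L_{S'}$,
\begin{equation}\label{cov}
\E f(Z^{\bk})g(Z^{\bl}) = 1\{S = S'\}\Big\langle f, \prod_{j \in S}P_j^{|k_j - l_j|}g\Big\rangle .
\end{equation}
Hence $\E(T_{n,S}f)^2$ is the integral of $v_{n,S}(a)$ against the joint spectral measure of $f$, where $v_{n,S}(a)$ is the variance obtained on replacing $f(Z^{\bk})$ by $\prod_{j \in S}Y_j^{k_j}$. Here the $Y_j$ are independent centered Gaussian series with autocovariances $a_j^{|m|}$. It suffices to bound $v_{n,S}(a)$.

In case (a), $a \in [0,1)^S$. Moving one time index by one step at a time, we write $\prod_j Y_j^k - \prod_j Y_j^{k+s_j}$ as a sum of at most $\sum_j|s_j|$ sequences $\pm U^k(V^{k+1} - V^k)$. In each, $U$ and $V$ are independent, with autocovariances $\beta^{|m|}$ and $\gamma^{|m|}$ for some $\beta, \gamma \in [0,1)$. Such a sequence has variance $2(1-\gamma)$, and its autocovariance at lag $m \neq 0$ is $-(1-\gamma)^2\gamma^{|m|-1}\beta^{|m|} \leq 0$. The sum of $n$ consecutive terms therefore has variance at most $2n$, which gives the bound.

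For a filter, put $\Sigma_b = (b^{|k-\ell|})_{k,\ell \leq n}$. Then $v_{n,S}(a) = n^{-1}\tr(\Psi^T\Sigma_b\Psi\Sigma_{b'})$. If all $|a_j| \leq \rho < 1$, then $\Sigma_b, \Sigma_{b'}$ have operator norms at most $(1+\rho)/(1-\rho)$, so
\begin{equation}\label{gap}
v_{n,S}(a) \leq \Big(\frac{1+\rho}{1-\rho}\Big)^2\frac1n\sum_{m=1}^n|\psi(\omega_m)|^2 .
\end{equation}
This settles case (c). It does not use $\psi(0) = 0$.

In case (b), let $x_m = |\sin\omega_m|$, and let $D$ be the symmetric circulant matrix with eigenvalues $x_m^{1/4}$. Then $\Psi = DWD$ for a real circulant $W$ of bounded operator norm. With $\|\cdot\|_F$ the Frobenius norm, this gives
\[
n\,v_{n,S}(a) \leq C\|D\Sigma_bD\|_F\|D\Sigma_{b'}D\|_F .
\]
We show that $\|D\Sigma_bD\|_F \leq C\sqrt n$ uniformly in $|b| < 1$. The circulant matrix $\Gamma$ with entries $\sum_{q \in \mathbb{Z}}b^{|k-\ell+qn|}$ has eigenvalues $\lambda_b(\omega_m)$, and
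\[
\Gamma - \Sigma_b = \frac{b}{1-b^n}(yz^T + zy^T), \qquad y_k = b^{k-1}, \quad z_k = b^{n-k}.
\]
Put $\epsilon = 1 - |b|$. We have $|1 - be^{i\omega_m}| \geq \max(\epsilon, x_m)$ and $1 - b^2 \leq 2\epsilon$. Each nonzero $x_m$ equals $\sin(\pi q/n) \geq 2q/n$ for an integer $1 \leq q \leq n/2$, and each $q$ occurs at most four times. Thus
\[
\|D\Gamma D\|_F^2 = \sum_m x_m\lambda_b(\omega_m)^2 \leq 4\epsilon^2\sum_{x_m > 0}\max(\epsilon, x_m)^{-3} \leq 16\epsilon^2\int_0^\infty\max(\epsilon, 2q/n)^{-3}dq = 12n .
\]
Summing geometric series,
\[
\|Dy\|^2 = \|Dz\|^2 = \frac{(1-b^n)^2}{n}\sum_m\frac{x_m^{1/2}}{|1 - be^{i\omega_m}|^2} \leq \frac{(1-b^n)^2}{n}\sum_{x_m > 0}x_m^{-3/2} \leq C(1-b^n)^2\sqrt n .
\]
So $\|D(\Gamma - \Sigma_b)D\|_F \leq C\sqrt n$ as well, and (\ref{unif}) follows.

\medskip\noindent (ii) \emph{The limit of the statistic.} We use the theorem of \citet{gordin} in the following form. Let $Y^k$ be a centered, square integrable, stationary ergodic sequence, adapted to a stationary filtration, with $\sum_{k \geq 1}\|\E(Y^k \mid \mathcal{F}_0)\|_2 < \infty$. Then $n^{-1/2}\sum_{k=1}^nY^k$ is asymptotically centered normal with variance $\sum_m\E Y^0Y^m$.

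Since $P_j^m \to 0$ strongly on $L_j$, the joint chain $Z$ is ergodic. First let each $f_S$ be a finite sum of products $\prod_{j \in S}f_j$, where the $f_j \in L_j$ have spectral support in $[-\rho, \rho]$ for some $\rho < 1$. Let $\psi$ be a trigonometric polynomial with real coefficients, and put
\[
Y^k = \sum_S\sum_\ell\psi_\ell f_S(Z^{k+\ell s}).
\]
This is a function of $Z^{k-q}, \dots, Z^{k+q}$ for some $q$. With $\mathcal{F}_k = \sigma(Z^m : m \leq k+q)$, conditional expectations factor over the chains, and $\|\E(Y^k \mid \mathcal{F}_0)\|_2 = O(\rho^k)$. By Gordin's theorem and (\ref{cov}),
\begin{equation}\label{clt}
\sum_ST_{n,S}f_S \overset{\mathcal{D}}{\longrightarrow} \mathcal{N}\Big(0, \sum_S\langle v_S(P)f_S, f_S\rangle\Big),
\end{equation}
where $v_S(a) = \sum_{m,\ell,\ell'}\psi_\ell\psi_{\ell'}\prod_{j \in S}a_j^{|m + (\ell-\ell')s_j|}$. This is (\ref{vq}) for $\cQ_n^s$, and it is (\ref{vf}) for a filter by Parseval's identity.

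We extend (\ref{clt}) twice by approximation in $\mathcal{L}_2$ \citep[Theorem 3.2]{bill}. For a general filter, let $\psi'$ be a Fourier partial sum. By (\ref{gap}) and Riemann integrability, replacing $\psi$ by $\psi'$ causes a mean square error whose upper limit is at most $C\int|\psi - \psi'|^2\dw$, with $C$ depending on $\rho$ and the $f_S$. As $\psi' \to \psi$ this tends to zero, and the functions (\ref{vf}) converge uniformly on $[-\rho, \rho]^S$. So (\ref{clt}) holds for $\psi$. Next, the functions $f_S$ used so far are dense in $L_S$, because $\pm1$ are not eigenvalues. By (\ref{unif}) and Fatou's lemma $v_S(P)$ is bounded, and by (\ref{unif}) again (\ref{clt}) holds for all $f_S \in L_S$.

Taking $f_S = h_S^e$ gives the finite-dimensional limits of $\sum_ST_{n,S}h_S$. Let $\Pi_N$ be the projection on the first $N$ vectors of an orthonormal basis of $\cH$. By (\ref{unif}),
\[
\sup_n\E\Big\|(I - \Pi_N)\sum_ST_{n,S}h_S\Big\|^2 \leq C\sum_S\int\|(I - \Pi_N)h_S\|^2dF \longrightarrow 0 \qquad (N \to \infty).
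\]
Hence $\sum_ST_{n,S}h_S \overset{\mathcal{D}}{\to} \zeta$ in $\cH$, and (\ref{rep}) gives the limit of $n\cT_n$. For i.i.d.\ data $P_j = 0$, and the limit is $\zeta^0$, for every measure.

\medskip\noindent (iii) \emph{A bound under permutation.} Let $H: \{1, \dots, n\}^S \to \cH$ be any array, and write $\ave\|H\|^2$ for the average of $\|H(\bk)\|^2$. With $\sigma\bk = (\sigma_j(k_j))_j$, we claim that
\begin{equation}\label{perm}
\E_\sigma\Big\|n^{-1/2}\sum_{k,\ell}\psi_{n,\ell}H\big(\sigma(k + \ell s)\big)\Big\|^2 \leq C\ave\|H\|^2 .
\end{equation}
Write $H = \sum_{U \subseteq S}H_U$, where $H_U$ depends on the indices in $U$ and sums to zero in each of them. Then $\sum_U\ave\|H_U\|^2 = \ave\|H\|^2$, and
\[
\E_\sigma\langle H_U(\sigma\bk), H_{U'}(\sigma\bl)\rangle = 1\{U = U'\}\ave\|H_U\|^2\prod_{j \in U}M_{k_jl_j}.
\]
Here $M$ has diagonal entries $1$ and off-diagonal entries $-1/(n-1)$, so $\|M\| \leq 2$. The left side of (\ref{perm}) is therefore at most $2^dn^{-1}\sum_U|c_U|^2\ave\|H_U\|^2$, where the vector $c_U$ is obtained by placing the weight $\psi_{n,\ell}$ at $(k + \ell s_j)_{j \in U}$ for each $(k, \ell)$. If $s$ is constant on $U$, then $c_U = 0$. Otherwise $|c_U|^2 \leq 4n$ for $\cQ_n^s$, and $|c_U|^2 = n\sum_\ell\psi_{n,\ell}^2 \leq n\sup|\psi|^2$ for a filter. This proves (\ref{perm}).

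\medskip\noindent (iv) \emph{The permutation limit.} This step uses only $H_0$ and the ergodicity of each series. It adapts the coupling of \citet{cr}. Given $\eta > 0$, partition the range of each component into finitely many cells, and choose $h_S'$ constant on products of cells with $\int\|h_S - h_S'\|^2dF \leq \eta$. Let $\widetilde{\mathbf{X}}$ be an i.i.d.\ sample from $F$, independent of $\mathbf{X}$. By the ergodic theorem, the cell frequencies of the two samples have the same limits. We can thus reorder each series of $\widetilde{\mathbf{X}}$ by a permutation $\tau_j$ so that $\widetilde X_j^{\tau_j(k)}$ and $X_j^k$ share a cell for all but $o_P(n)$ indices $k$.

Apply the same $\sigma$ to both samples. Given the samples, the $\tau_j \circ \sigma_j$ are independent and uniform. So the second permuted sample is i.i.d.\ from $F$ and independent of $\mathbf{X}$. Let $V_n, \widetilde V_n$ be the values of $\sum_ST_{n,S}h_S$ on the two permuted samples. Apply (\ref{perm}) to $h_S - h_S'$ on each sample, and to the bounded array $h_S'(X^{\bk}) - h_S'(\widetilde X^{\tau\bk})$, which vanishes except on a fraction $o_P(1)$ of its entries. This gives
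\[
\limsup_n\E\|V_n - \widetilde V_n\|^2 \leq C\eta .
\]
By (ii), $\widetilde V_n \overset{\mathcal{D}}{\to} \zeta^0$. Since $\eta$ is arbitrary, $\E\{g(V_n) \mid \mathbf{X}\} \to \E g(\zeta^0)$ in probability for every bounded Lipschitz function $g$ on $\cH$.

\medskip\noindent (v) \emph{Validity.} If $S$ consists of two nonconstant components, then $h_S \neq 0$. Hence $\|\zeta^0\|^2$ has a continuous distribution function $\Lambda$, and
\begin{equation}\label{pv}
p_n \overset{\mathcal{D}}{\longrightarrow} 1 - \Lambda(\|\zeta\|^2).
\end{equation}
If every $v_S(P) \leq v_0I$, then $\zeta^0$ has the law of $\zeta + \zeta'$ with $\zeta'$ an independent centered Gaussian element. By the inequality of \citet{anderson}, translating a ball away from the origin cannot increase its measure under a centered Gaussian law; this passes from finite dimensions to $\cH$ by projection. So $\|\zeta\|$ is stochastically smaller than $\|\zeta^0\|$, and (\ref{pv}) gives $\limsup_n\Pr(p_n \leq \alpha) \leq \alpha$.
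\end{proof}

\section*{Theorem \ref{valid}}

\begin{proof}
Formula (\ref{vq}) is unchanged by a common translation of the $s_j$. If $r(s) \leq 2$, we may therefore assume that $s_j \in \{-1, 0, 1\}$. Let $a_-, a_0, a_+$ be the variables of the components of $S$ with these lags, setting an absent one equal to $1$, and let $A = a_-a_0a_+ < 1$. Summing separately over $m < 0$, $m = 0$ and $m > 0$,
\[
\frac{v_S}{2} = \frac{1+A}{1-A} - a_-a_+ - \frac{a_0(a_-^2 + a_+^2)}{1-A} = 1 - a_-a_+ - \frac{a_0(a_- - a_+)^2}{1-A} \leq 1 .
\]
Theorem \ref{limit}(a) gives sufficiency in (ii). For the filter $\psi^\star$, the series following (\ref{clt}) is this same sum with $(a_-, a_0, a_+) = (b, b', 1)$. This proves (\ref{one}) and (i).

Now let $|s_i - s_j| = r \geq 3$, and make all other components zero. Let $X_i, X_j$ be chains on the $N$ coordinate vectors of $\mathbb{R}^N$ that are redrawn uniformly with probability $1 - a$ and otherwise stay in place. Then $P_i = aI$ and $P_j = aI$. Only $S = \{i, j\}$ contributes, and $\zeta$ has the law of $\sqrt\kappa\,\zeta^0$, where
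\[
\kappa = \frac{v_S(a,a)}{2} = \frac{1+a^2}{1-a^2} - a^r\Big(r + \frac{1+a^2}{1-a^2}\Big) = 1 + 2a^2 + O(a^3).
\]
Fix a small $a > 0$ with $\kappa > 1$. Since $w_1$ is rotation invariant, the kernel $\langle h_S(x), h_S(x')\rangle$ is invariant under relabeling the states of either chain. These relabelings act irreducibly on $L_S$, which has dimension $(N-1)^2$. So the kernel acts on $L_S$ as a scalar, and $\|\zeta^0\|^2$ is a multiple of $\chi^2_{(N-1)^2}$. By (\ref{pv}), the limiting rejection probability is the probability that $\kappa\chi^2_{(N-1)^2}$ exceeds the upper $\alpha$ quantile of $\chi^2_{(N-1)^2}$. It exceeds $\alpha$, and it tends to $1$ as $N \to \infty$. This completes (ii).

For (iii), let $A = \prod_{j \in S}a_j$, and let $r \leq r(s)$ be the range of $(s_j)_{j \in S}$. We have $\prod_{j \in S}a_j^{|m+s_j|} \geq A^{\max_{j \in S}|m+s_j|}$. As $m$ runs over $\mathbb{Z}$, the values of $\max_{j \in S}|m + s_j|$, counted with multiplicity, are those of $|m|$ with the $r$ smallest removed. Hence $v_S \leq 2r \leq r(s)v_0$. Now apply step (v) above to $\zeta/\sqrt{r(s)}$.
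\end{proof}

\section*{Theorem \ref{lazy}}

\begin{proof}
Let $P_1, P_2$ act on their own variables in the $\mathcal{L}_2$ space of the product chain. Put
\[
A = I - P_1, \qquad B = I - P_2, \qquad R = P_1P_2, \qquad \mathcal{E}(g) = \langle g, (I-R)g\rangle .
\]
The hypothesis says that
\begin{equation}\label{firm}
\|Ag\|^2 \leq \langle g, Ag\rangle, \qquad \|Bg\|^2 \leq \langle g, Bg\rangle,
\end{equation}
and the same holds for the adjoints. Consequently
\[
\|Bg\|^2 \leq \|g\|^2 - \|P_2g\|^2 \leq \|g\|^2 - \|Rg\|^2 \leq 2\mathcal{E}(g),
\]
and likewise $\|Ag\|^2 \leq 2\mathcal{E}(g)$ and $\|B^*g\|^2 \leq 2\mathcal{E}(g)$. If $Rg = g$, then $Ag = Bg = 0$ and $g$ is constant. So the product chain is ergodic, and $I - R$ has dense range in $L_S$, where $S = \{1, 2\}$.

For $f \in L_S$ let $Y^k = f(Z_1^k, Z_2^k) - f(Z_1^k, Z_2^{k+1})$. This is $Bf(Z^k)$ plus a martingale difference of norm at most $\|f\|$. We prove (\ref{unif}) by the resolvent method of \citet{kv}. Let $g$ solve $n^{-1}g + (I-R)g = Bf$. Then
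\[
n^{-1}\|g\|^2 + \mathcal{E}(g) = \langle f, B^*g\rangle \leq \|f\|\sqrt{2\mathcal{E}(g)},
\]
so $\mathcal{E}(g) \leq 2\|f\|^2$ and $\|g\|^2 \leq 2n\|f\|^2$. In the identity
\[
\sum_{k=1}^nBf(Z^k) = \frac1n\sum_{k=1}^ng(Z^k) + g(Z^1) - g(Z^{n+1}) + \sum_{k=1}^n\{g(Z^{k+1}) - Rg(Z^k)\},
\]
the last sum is a martingale with variance at most $2n\mathcal{E}(g)$. Every term thus has norm at most $C\sqrt n\|f\|$, which proves (\ref{unif}).

Let $f = (I-R)u$ with $u \in L_S$. Then $Bf = (I-R)Bu$, so $\sum_{k \leq n}Y^k$ is a martingale with stationary ergodic increments, up to a term bounded in $\mathcal{L}_2$. Hence $T_{n,S}f$ is asymptotically normal with variance $\sigma^2(f) = \lim_n n^{-1}\E(\sum_{k \leq n}Y^k)^2$. We have
\[
\E(Y^0)^2 = 2\langle f, Bf\rangle, \qquad \E Y^0Y^m = -\langle f, P_1B^2R^{m-1}f\rangle \quad (m \geq 1).
\]
The sums $\sum_{m=1}^NR^{m-1}f = u - R^Nu$ converge to $u$ in Ces\`aro mean. Therefore
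\[
\sigma^2(f) = 2\langle f, B(I - R - P_1B)u\rangle = 2\langle f, ABu\rangle .
\]
Since $f = (A + B - AB)u$, (\ref{firm}) gives
\[
\langle f, ABu\rangle = \langle Au, BAu\rangle + \langle Bu, ABu\rangle - \|ABu\|^2 \geq \|ABu\|^2 .
\]
It follows that $\|ABu\| \leq \|f\|$, and so $\sigma^2(f) \leq 2\|f\|^2 = v_0\|f\|^2$. By (\ref{unif}), asymptotic normality with this variance bound extends to all $f \in L_S$. The end of step (ii) and steps (iii)--(v) in the proof of Theorem \ref{limit} now apply unchanged.
\end{proof}

\section*{Theorem \ref{pitman}}

\begin{proof}
Under i.i.d.\ sampling from $F$, the log likelihood ratio is $\theta\Delta_n - \frac12\theta^2\int u^2dF + o_P(1)$, where $\Delta_n = n^{-1/2}\sum_ku(X^k)$. Adding a multiple of $u(X^k)$ to $Y^k$ in step (ii) of the proof of Theorem \ref{limit} shows that $\sum_ST_{n,S}h_S$ and $\Delta_n$ are jointly asymptotically Gaussian. If $\ell \neq 0$, then $h_S(X^{k+\ell s})$ involves two observations and is centered in each, so it is uncorrelated with every $u(X^m)$. The limiting covariance is therefore $\psi_0\mu$, where $\psi_0 = \int\psi\dw$ and $\mu = \sum_S\int h_Su\,dF$.

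Write $\zeta^0 = \sqrt{v_0}\,\zeta^1$; the law of $\zeta^1$ does not depend on $\psi$. By Le Cam's third lemma \citep[Chapter 6]{vdv}, the limit of $\sum_ST_{n,S}h_S$ under the alternatives is $\sqrt{v_0}\,\zeta^1 + \theta\psi_0\mu$. By contiguity, tightness and the limit of the permutation distribution carry over. As $\zeta^1$ is symmetric, the limiting power is the probability that $\|\zeta^1 + \theta\sqrt{e(\psi)}\,\mu\|$ exceeds the upper $\alpha$ quantile of $\|\zeta^1\|$. Finally, $e(\psi^1) = 1$.
\end{proof}

\section*{Theorem \ref{opt}}

\begin{proof}
\noindent (i) On $(0, \pi)$ substitute $\tan(\omega/2) = e^x$, and write $b = \tanh(y/2)$ and $b' = \tanh(y'/2)$. Then
\begin{equation}\label{hyp}
\sin\omega = \sech x, \qquad d\omega = \sech x\,dx, \qquad \lambda_b(\omega) = \frac{1}{\cosh y + \sinh y\tanh x} = \frac{\cosh x}{\cosh(x+y)} .
\end{equation}
With $\delta = y - y'$, this gives
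\[
\int|\sin\omega|\lambda_b\lambda_{b'}\dw = \frac1\pi\int_{\mathbb{R}}\frac{dx}{\cosh(x+y)\cosh(x+y')} = \frac2\pi\,\frac{\delta}{\sinh\delta},
\]
because the integrand equals $\{\tanh(x+y) - \tanh(x+y')\}/\sinh\delta$ for $\delta \neq 0$. This is (\ref{sinh}), and Theorem \ref{limit}(b) gives validity.

\medskip\noindent (ii) Take the two chains of Example \ref{size} with $b = b' = a$, and make any other components constant. Validity at a single level forces
\begin{equation}\label{nec}
\int|\psi|^2\lambda_a^2\dw \leq \int|\psi|^2\dw \qquad \textrm{for all } |a| < 1 .
\end{equation}
We average these constraints over a suitable random $a$.

Let $G_\beta, G_\beta'$ be independent gamma variables of shape $\beta$. Then $\frac12\log(G_\beta/G_\beta')$ has a density proportional to $\sech^{2\beta}x$. Also, $G_{3/4}$ has the law of $G_1U$, where $U \sim \mathrm{Beta}(3/4, 1/4)$ is independent of $G_1$. Let $U'$ be an independent copy of $U$, and put $Y = \frac12\log(U'/U)$. Comparing densities shows that $\E\sech^2(x+Y) = \kappa\sech^{3/2}x$ for a constant $\kappa > 0$. With $a = \tanh(Y/2)$, (\ref{hyp}) turns this into
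\[
\E\lambda_a(\omega)^2 = \kappa|\sin\omega|^{-1/2}.
\]
Multiplying by $|\sin\omega|$, integrating and using (i), we find $\kappa = \int|\sin\omega|\dw\big/\int|\sin\omega|^{1/2}\dw$. The Cauchy--Schwarz inequality and the expectation of (\ref{nec}) now give
\[
\Big(\int\psi\dw\Big)^2 \leq \int|\sin\omega|^{1/2}\dw\int\frac{|\psi|^2}{|\sin\omega|^{1/2}}\dw \leq \frac1\kappa\int|\sin\omega|^{1/2}\dw\int|\psi|^2\dw = e(\psi^\circ)\int|\psi|^2\dw .
\]
Equality in the first step requires $\psi$ to be proportional to $|\sin\omega|^{1/2}$ almost everywhere. The value of $e(\psi^\circ)$ follows from $\int|\sin\omega|\dw = 2/\pi$ and $\int|\sin\omega|^{1/2}\dw = \Gamma(3/4)/\{\sqrt\pi\,\Gamma(5/4)\}$.
\end{proof}

\section*{Theorem \ref{cons}}

\begin{proof}
By (\ref{rep}), (\ref{env}) and (\ref{perm}), $\E\{n\cT_n(\mathbf{X}^\sigma) \mid \mathbf{X}\} = O_P(1)$. By Markov's inequality, it suffices to show that $\cT_n$ converges in probability to a positive limit.

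We have $\psi^\circ(\omega) = (1 - \cos^2\omega)^{1/4} = 1 - \sum_{q \geq 1}\beta_q\cos^{2q}\omega$, with $\beta_q > 0$ and $\sum_q\beta_q = 1$. So the Fourier coefficients of $\psi^\circ$ are symmetric and absolutely summable, sum to zero, and are nonpositive for $\ell \neq 0$. For both filters, $\psi_{n,\ell} = \sum_q\psi_{\ell+qn}$. By (\ref{env}) and the Cauchy--Schwarz inequality, $\sup_{\bk}\E\|h_S(X^{\bk})\| < \infty$. The ergodic theorem, applied for each $\ell$, therefore gives
\[
n^{-1/2}T_{n,S}h_S \longrightarrow \sum_{\ell \in \mathbb{Z}}\psi_\ell\,\E h_S(X^{\ell s}) \qquad \textrm{in mean.}
\]
Thus $\cT_n$ converges to a constant. Suppose that it is zero. We show that $X_c^0$ is independent of $X_{c^+}^0$ for each $c$, which contradicts the hypothesis.

Every block of components is a Markov chain with respect to the joint filtration. Let $P_{c^+}$ be the transition operator of $X_{c^+}$. For $f \in L_c$ and square integrable $g$, put $\gamma(f, g) = \E f(X_c^0)g(X_{c^+}^0)$. We must show that $\gamma = 0$. For a filtered measure, uniqueness of Fourier transforms gives
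\begin{equation}\label{zero}
\sum_\ell\psi_\ell\,\E f(X_c^0)g(X_{c^+}^\ell) = 0 .
\end{equation}

For $\psi^\star$, this reads $\gamma(f, (I - P_{c^+})g) = 0$. By ergodicity, the range of $I - P_{c^+}$ is dense in the centered functions. Hence $\gamma = 0$.

For $\psi^\circ$, put $A = \sum_{\ell \geq 1}|\psi_\ell|(I - P_c^\ell)$ and $B = \sum_{\ell \geq 1}|\psi_\ell|(I - P_{c^+}^\ell)$. Then (\ref{zero}) reads $\gamma(Af, g) + \gamma(f, Bg) = 0$, so $\gamma(e^{-tA}f, e^{-tB}g)$ is constant in $t \geq 0$. The operators $e^{-tB}$ are Markov, hence contractions. Also $e^{-tA}f \to 0$ by the spectral theorem, since $\sum_{\ell \geq 1}|\psi_\ell|(1 - a^\ell) > 0$ on $(-1,1)$. Hence $\gamma = 0$.

For $\cQ_n^\star$, a zero limit means that $(X_1^0, X_2^1, \dots, X_d^{d-1})$ has the law of $X^0$. By stationarity, $(X_c^0, X_{c+1}^1, \dots, X_d^{d-c})$ has the law of $(X_c^0, X_{c^+}^0)$. We use backward induction on $c$, and assume that $X_{c+1}^0, \dots, X_d^0$ are independent. Successive conditioning gives $\gamma(f, (I-K)g) = 0$, where
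\[
K = P_{c^+}P_{(c+1)^+}\cdots P_{(d-1)^+}.
\]
Each factor acts on its own variables and is a contraction on $\mathcal{L}_2(F_{c+1} \otimes \dots \otimes F_d)$. Let $g$ be nonconstant, and let $x_j$ be the last variable on which it depends. The factors $P_{i^+}$ with $i \geq j$ fix $g$. The next factor maps $g$ to $P_jg$, and $\|P_jg\| < \|g\|$ because $P_j$ is self-adjoint on $L_j$ without eigenvalues $\pm1$. So $K$ fixes only constants. By the mean ergodic theorem the range of $I - K$ is dense in the centered functions, and $\gamma = 0$.
\end{proof}

\section*{Example \ref{power}}

Under $H_0$, the log likelihood ratio is $\theta\Delta_n - \frac12\theta^2\E\Delta_n^2 + o_P(1)$, where $\Delta_n = n^{-1/2}\sum_kU_1^kU_2^k$ and $U_j^k = X_j^k/(1 + aX_j^{k-1}X_j^k)$. The $U_j^k$ are bounded martingale differences, and $\E U_j^0X_j^k$ equals $a^k$ for $k \geq 0$ and zero otherwise. Let $f(x) = x_1x_2$. As in the proof of Theorem \ref{pitman}, $T_{n,S}f$ is asymptotically normal under the alternatives, with variance $\int|\psi|^2\lambda_a^2\dw$ and mean
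\[
\frac{\theta}{1-a^2}\sum_\ell\psi_\ell a^{|\ell|} = \frac{\theta}{1-a^2}\int\psi\lambda_a\dw .
\]
The noncentrality is thus proportional to $(\int\psi\lambda_a\dw)^2/\int|\psi|^2\lambda_a^2\dw$. Let $a = \tanh(y/2)$. For $\psi^1$ this quantity is $1/\cosh y$. For $\psi^\circ$, whose permutation test has limiting level exactly $\alpha$ by (\ref{sinh}), the substitution (\ref{hyp}) gives $(2\pi)^{-1}\{\int\sech^{1/2}(x-y)\sech x\,dx\}^2$. The ratio is (\ref{gain}), with $\tau = \tanh y$. The integral in (\ref{gain}) is even and convex in $\tau$, and as $\tau \to 1$ it tends to $\int e^{x/2}\sech x\,dx = \pi\sqrt2$.

\end{document}
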